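# Dual Solutions for Prescribed Spin Densities: Regularity up to Dimension Six, Singularities from Dimension Seven

Claude

*Autonomous unpublished manuscript*

**Summary.** Minimizing the energy of $N$ fermions over mixed states with a prescribed $q\times q$ density matrix $R(x)$ is a convex program whose dual variable is a matrix potential. Let $R$ be continuous, everywhere positive definite and of finite kinetic energy. In dimensions $3\le d\le6$, for all $N$ and $q$, we prove that if $R$ is locally in $W^{2,p}$, with $p\ge2$ and $p>d/2$, then $R$ is the density of a mixed ground state for a potential locally in $L^p$. The pair interaction is nonnegative and bounded, or of Coulomb type when $d=3$ and $p=2$. On the three-dimensional torus this solves the ensemble representability problem of non-collinear spin density functional theory for positive definite densities and square integrable potentials. For $d\ge7$, bounded interactions and smooth bounded $R$, there is a potential that is locally bounded off a closed set of dimension at most $d-7$. Examples with $q$ a multiple of eight show that both dimension bounds are sharp.

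**Keywords:** Convex Duality, Dual Attainment, Spin Density Functional Theory, Harmonic Maps.

## Introduction

Mitter [1] obtains dual solutions of a convex program from continuity of its optimal value along feasible directions. He points out that the norm on the perturbations should then be made as weak as possible, since it decides whether the multiplier is a function or a more singular object. Transportation and quantum problems are among the applications he names. We study this question for a quantum transportation problem, in which the unknown is a positive trace class operator and the constraint fixes a matrix-valued marginal at every point. Relative continuity produces only a distribution as multiplier. Whether the multiplier is as regular as the second derivatives of the marginal turns out to depend on the dimension. The results are stated in Section 3.1.

## 1 Notation and Basic Definitions

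Let $d\ge3$, and let $\Omega$ be $\mathbb R^d$ or a flat cubic torus $\mathbb T^d$. By scaling we take the side of the torus larger than $8$. Balls are written $B_r(z)$, with $B_r=B_r(0)$, and $\operatorname{avg}$ denotes a mean value. The space $L^p_{\rm unif}$ consists of the functions whose $L^p$ norms on unit balls are uniformly bounded. Matrices carry the Hilbert–Schmidt norm, and $\operatorname{Herm}S=(S+S^*)/2$.

A *potential* is a locally integrable function $V$ whose values are Hermitian $q\times q$ matrices. On the antisymmetric space $\bigwedge^N L^2(\Omega;\mathbb C^q)$ put

$$H_0=-\sum_j\Delta_j+W,\qquad W=\sum_{i<j}w(x_i-x_j),\qquad H(V)=H_0+\sum_jV(x_j).$$

Throughout, $w\ge0$ is even and measurable, and one of the following holds:

- **(A)** $w$ is bounded, $2\le p\le\infty$, and $p>d/2$;
- **(B)** $d=3$, $w(x)\le c_w(1+|x|^{-1})$, and $p=2$.

A *state* is an operator $\Gamma\ge0$ of trace one. Fix an orthonormal basis $(f_l)$ and put $\Theta_l=\Gamma^{1/2}f_l$. We single out the first particle and define a linear map

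$$\Psi(x):\mathbb C^q\to\mathcal H=L^2\big(\Omega^{N-1};(\mathbb C^q)^{\otimes(N-1)}\big)\otimes\ell^2,$$

whose $\sigma$-th column is $\sqrt N\,\big(\overline{\Theta_l(x\sigma,\cdot)}\big)_l$. Such maps form a real Hilbert space $\mathcal X$ with $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}A^*B$. The *density* of $\Gamma$ is $R_\Gamma=\Psi^*\Psi$. The operator $V(x_1)$ acts by $\Psi\mapsto\Psi V$.

Let $E(V)$ be the bottom of the spectrum of $H(V)$. The primal and dual problems are

$$P(R)=\inf\{\operatorname{tr}H_0\Gamma:R_\Gamma=R\},\qquad D(R)=\sup_{V\in L^p_{\rm unif}}\Big[E(V)-\int\operatorname{tr}VR\Big].\tag{1}$$

The function $P$ is convex, and $P\ge D$ wherever $P$ is finite.

**Definition 1.** A matrix function $R$ is *admissible* if it is continuous and positive definite at every point, $\int\operatorname{tr}R=N$, and $R^{1/2}\in H^1(\Omega)$. It is *uniformly regular* if, for some $\Lambda$ and all $z$,

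$$\|R\|_{W^{2,p}(B_4(z))}\le\Lambda|R(z)|,\qquad R\ge\Lambda^{-1}|R(z)|\ \text{ on }B_4(z).\tag{2}$$

On the torus every admissible $R\in W^{2,p}$ is uniformly regular.

**Definition 2.** A potential $V$ *represents* an admissible $R$ if there is a state $\Gamma$ of finite energy with $R_\Gamma=R$ such that

1. $\langle\Theta,H(V)\Theta\rangle\ge0$ for all antisymmetric $\Theta\in C_c^\infty$;
2. $H(V)\Theta=0$ in distributions for all $\Theta$ in the range of $\Gamma^{1/2}$.

Thus $\Gamma$ is a mixed ground state, and the additive constant in $V$ makes its energy zero.

For a positive definite matrix $R$ we write

$$L_RS=\tfrac12(RS+SR),\qquad L_R^{-1}S=2\int_0^\infty e^{-tR}Se^{-tR}\,dt.\tag{3}$$

The map $L_R^{-1}$ preserves the order of Hermitian matrices.

## 2 Some Results from Convex and Operator Analysis

We use the following known facts.

**(a)** A convex function $\varphi$ on a normed space, finite at $x_0$, has a subgradient there if and only if $\varphi(x)\ge\varphi(x_0)-C\|x-x_0\|$ for some $C$ and all $x$ [1, Theorem 2].

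**(b)** Hilbert–Schmidt operators satisfy $\|(A^*A)^{1/2}-(B^*B)^{1/2}\|_2\le\sqrt2\,\|A-B\|_2$, and the constant is sharp [16]. Hence $|\nabla(\Psi^*\Psi)^{1/2}|^2\le2|\nabla\Psi|^2$.

**(c)** States satisfy $\|\Gamma^{1/2}-\Gamma'^{1/2}\|_2^2\le\|\Gamma-\Gamma'\|_1$ [17]. By Rellich's theorem, a family of states with bounded kinetic energies and tight densities is relatively compact in trace norm.

**(d)** By Hardy's inequality, $\|W\Theta\|_2\le C\|\Theta\|_{H^1}$. Potentials in $L^p_{\rm unif}$ are infinitesimally form bounded with respect to $-\Delta$. Those in $L^2(\mathbb T^3)$ are infinitesimally operator bounded [20].

By (d), if $V\in L^p_{\rm unif}$ represents $R$, then $E(V)=0$ and $\operatorname{tr}H_0\Gamma=-\int\operatorname{tr}VR$. Therefore $P(R)=D(R)$, and $V$ solves the dual problem.

The next lemma is the construction of Harriman [19] and Lieb [4]. For $q=2$ see Gontier [5].

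**Lemma 1.** *If $R$ is admissible, then $P(R)\le C\|R^{1/2}\|_{H^1}^2$.*

*Proof.* Let $\xi\in H^1(\Omega;\mathbb C^q)$ have $L^2$ norm one. Let $\mu$ be the marginal of $|\xi|^2$ in the first coordinate, and $\vartheta$ a primitive of $\mu$. Then $\|\mu\|_\infty\le C\|\xi\|_{H^1}$. The functions $e^{2\pi il\vartheta}\xi$, $1\le l\le N$, are orthonormal. Their Slater determinant has density $N\xi\xi^*$ and energy at most $C\|\xi\|_{H^1}^2$.

Apply this to each normalized column of $R^{1/2}$. Mix the resulting states with weights proportional to the squared norms of the columns. ∎

## 3 Duality for Prescribed Density Matrices

### 3.1 Introduction

The question of which densities come from a potential goes back to Hohenberg and Kohn [2]. Lieb [4] identified it with dual attainment in (1). Matrix densities were introduced by von Barth and Hedin [3] to describe non-collinear magnetism. For electrons $q=2$ and $R=(\rho+\mathbf m\cdot\boldsymbol\sigma)/2$, where $\boldsymbol\sigma$ denotes the Pauli matrices. Positive definiteness means $|\mathbf m|<\rho$. The dual variable $V=v+\mathbf B\cdot\boldsymbol\sigma$ consists of an electric potential and a magnetic field acting on the spin.

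For scalar densities, representability has been established on lattices [6], and on the circle with distributional potentials [7]. Approximate representability is proved in [8], and inversion near a noninteracting system with a spectral gap is studied in [9]. The example in [10] shows that on $\mathbb R^3$ a Coulomb ground state density need not have a noninteracting potential in the global class $L^{3/2}+L^\infty$. For matrix densities, [5] describes the domain of $P$. We prove dual attainment for matrix densities of any size.

**Theorem 1.** *Let $3\le d\le6$, assume (A) or (B), and let $N,q\ge1$. Every admissible $R\in W^{2,p}_{\rm loc}$ is represented by some $V\in L^p_{\rm loc}$. If $R$ is uniformly regular, then $V$ can be taken in $L^p_{\rm unif}$, so that $P(R)=D(R)$ and the dual problem has a solution.*

**Corollary 1.** *Let $\Omega=\mathbb T^3$, assume (B), and let $R$ be admissible. The following are equivalent:*

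1. *$R\in H^2$;*
2. *$R$ is represented by a potential in $L^2$;*
3. *$P(R')\ge P(R)-C\|R'-R\|_{L^2}$ for some $C$ and all Hermitian $R'\in L^2$.*

The first condition does not involve $w$. Consequently, on $\mathbb T^3$ every positive definite ground state spin density of a Coulomb system with an $L^2$ potential is also that of a noninteracting ensemble. This is the existence of the non-collinear Kohn–Sham potential for such densities.

**Theorem 2.** *Let $d\ge7$, let $w$ be bounded, and let $R$ be admissible, smooth and bounded. Then $R$ is represented by a potential that is locally bounded outside a closed set of Hausdorff dimension at most $d-7$.*

**Theorem 3.** *Let $\Omega=\mathbb R^7\times\mathbb R^{d-7}$, with points $(x',x'')$. Let $w=0$, and let $q>N$ be a multiple of $8$. There is a smooth, bounded, uniformly regular admissible $R$ represented by a potential of the form*

$$V=-6|x'|^{-2}I+\text{a bounded potential}.$$

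*No other potential $V'$ with $\int|V'||R|<\infty$ represents $R$. If $N=1$, no other potential at all does.*

This $V$ is not in $L^{7/2}$ near any point of the plane $x'=0$. So both assertions of Theorem 1 fail in every dimension $d\ge7$, and the bound in Theorem 2 is attained.

The proofs treat $\Psi$ as a harmonic map into the manifold $\{A:A^*A=R\}$. Dual feasibility becomes a stability inequality for this map. The scheme of monotonicity, small energy regularity and dimension reduction is that of Schoen and Uhlenbeck [11]. For maps into spheres the role of dimension seven is known from [11, 12]. The closest results are those of Karpukhin and Stern [13] and Vinokurov [14] on eigenvalue optimization. The latter treats the Hilbert sphere and proves the sharp bound $d-7$ there.

A sphere corresponds to $q=1$. The classical argument for spheres inserts $|\nabla\Psi|$ into the stability inequality, and its matrix analogue loses the factor $2$ in (b). The main new step is Lemma 5, which uses a different test function and reaches $d=6$ for every $q$ and $R$.

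### 3.2 The Optimality System

We first construct a locally integrable multiplier. The penalization is a variant of those in [13, 15].

**Proposition 1.** *Let $R$ be admissible, smooth and bounded. Then $R$ is represented by a potential $V$ and a minimizer $\Gamma$ of (1), and*

$$-\Delta+V\ge-C_0\quad\text{on }C_c^\infty(\Omega;\mathbb C^q).\tag{4}$$

*The constant $C_0\ge0$ depends on $R$ only through $\|R^{1/2}\|_{H^1}$ and upper and lower bounds for $R$ on $B_1$.*

*Moreover, $\Psi$ has range in a closed subspace $\mathcal H_0\subset\mathcal H$ that carries a self-adjoint operator $K\ge0$ with $K\Psi\in L^2$ and the following properties. Let $\Pi$ be the projection onto $\mathcal H_0$, and put*

$$W_1(x)=\sum_{j\ge2}w(x-x_j)-(N-1)C_0,\qquad T=\sum_i\partial_i\Psi^*\partial_i\Psi+\Psi^*K\Psi,\qquad e=\operatorname{tr}T.$$

*Then, in distributions,*

$$-\Delta\Psi+\Psi V+K\Psi+\Pi W_1\Psi=0,\tag{5}$$

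$$L_RV=\tfrac12\Delta R-T-\Psi^*W_1\Psi,\tag{6}$$

$$\sum_i\partial_i\big(2\langle\partial_i\Psi,\partial_j\Psi\rangle-\delta_{ij}e\big)=\operatorname{tr}(V\partial_jR)+2\langle W_1\Psi,\partial_j\Psi\rangle.\tag{7}$$

*Proof.* **Step 1: penalization.** On $\mathbb R^d$ choose a smooth scalar $U\ge0$ that tends to infinity and has $\int U\operatorname{tr}R<\infty$. On the torus take $U=0$. Put $J(S)=(1+|S|^2)^{1/2}-1$. By (c), some state $\Gamma_\varepsilon$ minimizes

$$\operatorname{tr}H(U)\Gamma+\varepsilon^{-1}\int J(R_\Gamma-R).$$

The minimum is at most $P(R)+\int U\operatorname{tr}R$. Along a subsequence, $\Gamma_\varepsilon\to\Gamma$ in trace norm, and $R_\Gamma=R$.

The kinetic, interaction and confinement energies are each lower semicontinuous. Their sum at $\Gamma$ is at least the bound just given. Hence all three converge, $\Gamma$ minimizes (1), and the penalty tends to zero. By (c), $\Psi_\varepsilon\to\Psi$ strongly in $H^1$ of all $N$ variables.

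Put $R_\varepsilon=R_{\Gamma_\varepsilon}$, $S_\varepsilon=R_\varepsilon-R$, and

$$u_\varepsilon=\varepsilon^{-1}(1+|S_\varepsilon|^2)^{-1/2}S_\varepsilon\in L^\infty.$$

Differentiation along segments of states shows that $\Gamma_\varepsilon$ is a mixed ground state of $H(U+u_\varepsilon)$. Write its energy as $Nc_\varepsilon$, and set $V_\varepsilon=U+u_\varepsilon-c_\varepsilon$.

We have $\varepsilon|u_\varepsilon|^2\le|u_\varepsilon||S_\varepsilon|\le2J(S_\varepsilon)/\varepsilon$ and $|S|\le J(S)+\sqrt{2J(S)}$. Since $R\in L^2$, these give

$$\int|u_\varepsilon||S_\varepsilon|\to0,\qquad c_\varepsilon=o(\varepsilon^{-1/2}),\qquad\|S_\varepsilon\|_{L^1(B)}=o(\varepsilon^{1/2})\tag{8}$$

for every ball $B$. The definition of $c_\varepsilon$ also gives $\int\operatorname{tr}V_\varepsilon R\to-P(R)\le0$.

**Step 2: a one-particle bound.** Fix an $N$-dimensional space $\mathcal F\subset C_c^\infty(B_1;\mathbb C^q)$. For a fixed small $t>0$ and every unit vector $\chi\in\mathcal F$, the density

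$$R'=(1+t)R-tN\chi\chi^*$$

is admissible. Lemma 1 gives $P(R')\le C$. Since $H(V_\varepsilon)\ge0$, we have $P(R')+\int\operatorname{tr}V_\varepsilon R'\ge0$. Hence $\langle\chi,V_\varepsilon\chi\rangle\le C$ for small $\varepsilon$.

Given a unit vector $\xi\in C_c^\infty$, choose orthonormal $\chi_2,\dots,\chi_N\in\mathcal F$ orthogonal to $\xi$. The determinant $\xi\wedge\chi_2\wedge\dots\wedge\chi_N$ has interaction energy at most $C$, because the functions $w*|\chi_j|^2$ are bounded. Testing $H(V_\varepsilon)\ge0$ on it gives

$$h_\varepsilon:=-\Delta+V_\varepsilon\ge-C_0.$$

The copies $h_{\varepsilon,j}+C_0$ acting on the different particles are nonnegative and commute. By (d) and the eigenvalue equation,

$$\|(h_{\varepsilon,j}+C_0)\Psi_\varepsilon\|_2\le\|(NC_0-W)\Psi_\varepsilon\|_2\le C.$$

Let $K_\varepsilon\ge0$ be the operator induced on $\mathcal H$ by $\sum_{j\ge2}(h_{\varepsilon,j}+C_0)+\sum_{2\le i<j}w(x_i-x_j)$. Then $\Psi_\varepsilon\in H^2_{\rm loc}(\Omega;\mathcal X)$, and

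$$-\Delta\Psi_\varepsilon+\Psi_\varepsilon V_\varepsilon+K_\varepsilon\Psi_\varepsilon+W_1\Psi_\varepsilon=0.\tag{9}$$

Along a subsequence, $K_\varepsilon\Psi_\varepsilon\rightharpoonup g$ in $L^2$. By (d), $W_1\Psi_\varepsilon\to W_1\Psi$ in $L^2$.

**Step 3: the operator $K$.** Let $\mathcal H_0$ be the closure of the space of vectors $\int\Psi\xi$ with $\xi\in C_c^\infty(\Omega;\mathbb C^q)$. The sesquilinear form $(\int\Psi\xi',\int g\xi)_{\mathcal H}$ is a limit of nonnegative Hermitian forms. Hence $\int\Psi\xi\mapsto\Pi\int g\xi$ is a well-defined nonnegative symmetric operator in $\mathcal H_0$. Let $K$ be its Friedrichs extension. At Lebesgue points, closedness of $K$ gives $K\Psi(x)=\Pi g(x)$.

**Step 4: the limit.** Equation (9) implies

$$L_{R_\varepsilon}V_\varepsilon=\tfrac12\Delta R_\varepsilon-\sum_i\partial_i\Psi_\varepsilon^*\partial_i\Psi_\varepsilon-\Psi_\varepsilon^*(K_\varepsilon+W_1)\Psi_\varepsilon.$$

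By (8), $|S_\varepsilon||V_\varepsilon|\to0$ in $L^1_{\rm loc}$. Since $R$ is smooth, $V_\varepsilon$ converges in distributions to the function $V\in L^1_{\rm loc}$ defined by (6). This proves (4) and the first condition of Definition 2.

Pairing (9) with $2\partial_j\Psi_\varepsilon$ gives (7) for the approximations. In that identity

$$\operatorname{tr}(V_\varepsilon\partial_jR_\varepsilon)=\operatorname{tr}(V_\varepsilon\partial_jR)+\varepsilon^{-1}\partial_jJ(S_\varepsilon)+(U-c_\varepsilon)\partial_j\operatorname{tr}S_\varepsilon.$$

The last two terms tend to zero in distributions, so (7) follows.

To obtain (5), take $Y\in C_c^\infty(\Omega;\mathcal X)$. Choose a smooth function $\beta$, compactly supported in the positive definite matrices, that equals one on $R(\operatorname{supp}Y)$. Test (9) with

$$Y_\varepsilon=\beta(R_\varepsilon)\big(Y-\Psi_\varepsilon L_{R_\varepsilon}^{-1}\operatorname{Herm}(\Psi_\varepsilon^*Y)\big).$$

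The term containing $V_\varepsilon$ vanishes, because $\operatorname{Herm}(\Psi_\varepsilon^*Y_\varepsilon)=0$. The field $Y_\varepsilon$ is a smooth function of $(x,\Psi_\varepsilon)$ with bounded derivatives. So it converges in $H^1$ to $Y-\Psi S$, where $S=L_R^{-1}\operatorname{Herm}(\Psi^*Y)$. In the limit,

$$\int\langle\nabla\Psi,\nabla Y\rangle+\langle g+W_1\Psi,Y\rangle=\int\operatorname{tr}\big[(T-\tfrac12\Delta R+\Psi^*W_1\Psi)S\big]=-\int\langle\Psi V,Y\rangle.$$

Applying $\Pi$ gives (5).

The same identity says that $(-\Delta_1+V(x_1))\Psi$ is the weak limit of $h_{\varepsilon,1}\Psi_\varepsilon$. By antisymmetry this holds for each particle. Summation gives $H(V)\Psi=0$, which is the second condition of Definition 2. ∎

### 3.3 A Regularity Theorem for the Multiplier

This section is local. Let $K\ge0$ be self-adjoint, and let $\Psi\in H^1(B_2;\mathcal X)$ satisfy $K\Psi\in L^2$ and $\Psi^*\Psi=R$. Define $T$ and $e$ as above, and put

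$$k=\langle\Psi,K\Psi\rangle,\qquad M=L_R^{-1}T\ge0.$$

Then $e=|\nabla\Psi|^2+k=\operatorname{tr}RM$. Suppose that $m\ge0$, $R\ge\Lambda^{-1}$ and $\|R\|_{W^{2,p}}+\|m\|_{L^p}\le\Lambda$. Suppose also that

$$-\Delta\Psi+K\Psi=\Psi M+f,\qquad|f|\le m,\tag{10}$$

$$\int\xi^*M\xi\le\int|\nabla\xi|^2+m|\xi|^2\qquad(\xi\in C_c^\infty(B_2;\mathbb C^q)),\tag{11}$$

$$\Big|\sum_i\partial_i\big(2\langle\partial_i\Psi,\partial_j\Psi\rangle-\delta_{ij}e\big)\Big|\le\Lambda e|\nabla R|+m\,e^{1/2}.\tag{12}$$

In (12) the divergence is assumed to be a locally integrable function. Constants in this section depend only on $d,q,p,\Lambda$ unless otherwise indicated.

**Theorem 4.** *Under these hypotheses, if $d\le6$, then $\|e\|_{L^p(B_1)}\le C$. If $d\ge7$, then $e\in L^p_{\rm loc}(B_1\setminus\Sigma)$ for a relatively closed set $\Sigma$ of Hausdorff dimension at most $d-7$.*

We begin with some direct consequences of the hypotheses. Put $\alpha=\min(2-d/p,\,1/2)$. Consider balls $B=B_r(z)$ with $z\in B_{3/2}$ and $r\le1/4$. The inequalities of Hölder and Sobolev give

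$$r^4\operatorname{avg}_B(m^2+|\nabla^2R|^2)+r^2\operatorname{avg}_B|\nabla R|^2+(\operatorname{osc}_BR)^2\le Cr^{2\alpha}.\tag{13}$$

Apply (11) to the rows of an $\mathcal X$-valued function and use Sobolev's inequality. By Fatou's lemma,

$$\int\langle YM,Y\rangle\le(1+Cr^\alpha)\int|\nabla Y|^2\qquad(Y\in H_0^1(B;\mathcal X)).\tag{14}$$

Both estimates also hold on $B_{2r}(z)$. Since $|M|$ and $e$ are comparable, scalar functions $\eta\in H_0^1(B_2)$ satisfy $\int e\eta^2\le C\int|\nabla\eta|^2$. In particular,

$$\theta(z,r):=r^2\operatorname{avg}_{B_r(z)}e\le C.\tag{15}$$

The operator $K$ can be absorbed into one more variable. Put $\widetilde\Psi(x,y)=\exp(iyK^{1/2})\Psi(x)$. In $d+1$ dimensions,

$$-\Delta\widetilde\Psi=\widetilde\Psi M+\widetilde f,\qquad|\widetilde f|\le m,\qquad|\nabla\widetilde\Psi|^2=e,\qquad\widetilde\Psi^*\widetilde\Psi=R.\tag{16}$$

We write $Q_r=B_r(z)\times(-r,r)$. By approximation, (16) may be tested with bounded $H_0^1$ functions.

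**Lemma 2.** *For all sufficiently small $r$ and every constant $A_0\in\mathcal X$,*

$$\theta(z,r)\le C\operatorname{avg}_{Q_{2r}}|\widetilde\Psi-A_0|^2+Cr^\alpha.$$

*Proof.* Let $A$ be the value of $\widetilde\Psi$ at a point $(x_0,y_0)\in Q_{2r}$, and put $Z=\widetilde\Psi-A$. Then

$$2\langle\widetilde\Psi M,Z\rangle=\langle ZM,Z\rangle+\operatorname{tr}M\big(R-R(x_0)\big).$$

Let $\eta$ be a cutoff supported in $Q_{2r}$ and equal to one on $Q_r$. Test (16) with $\eta^2Z$. By (13) and (15),

$$\int|\nabla(\eta Z)|^2\le\int|\nabla\eta|^2|Z|^2+\frac12\int\eta^2\langle ZM,Z\rangle+Cr^{d-1+\alpha}.$$

Apply (14) for each fixed $y$. For small $r$ the middle term is at most three quarters of the left side. Absorb it, and average over $(x_0,y_0)$. ∎

**Lemma 3.** *There is $\varepsilon_0>0$ with the following property. If $z\in B_1$, $s\le\varepsilon_0$ and $\theta(z,s)\le\varepsilon_0$, then $e\in L^p(B_{s/4}(z))$. Its norm is bounded in terms of a lower bound for $s$.*

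*Proof.* Fix a center $z'\in B_{s/2}(z)$, and put $\vartheta(r)=\theta(z',r)+r^{\alpha/2}$. On the cylinder $Q_r$ about $z'$ write $\widetilde\Psi=\Phi+Z$, with $\Phi$ harmonic and $Z\in H_0^1$.

By (16), $r^2\operatorname{avg}|\Delta Z|\le C\vartheta(r)$. Duality with the maximum principle gives $\operatorname{avg}|Z|\le C\vartheta(r)$. Sobolev's inequality bounds the normalized $L^{2(d+1)/(d-1)}$ norm of $Z$ by $C\vartheta(r)^{1/2}$. Interpolation yields $\operatorname{avg}|Z|^2\le C\vartheta(r)^{1+b}$ for some $b>0$.

Also $r^2|\nabla\Phi|^2\le C\vartheta(r)$ on $Q_{r/2}$. For $\tau\le1/4$, Lemma 2 therefore gives

$$\vartheta(\tau r)\le(C\tau^2+\tau^{\alpha/2})\vartheta(r)+C_\tau\vartheta(r)^{1+b}+C\vartheta(r)^2.$$

Choose $\tau$ small and then $\varepsilon_0$ small. Starting from $r=s/2$, each step halves $\vartheta$. Thus $g=e+m$ satisfies

$$\operatorname{avg}_{B_r(z')}g\le C_sr^{\beta-2}\qquad(r\le s/2)$$

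for some $\beta\in(0,\alpha]$.

We finish with Hedberg's argument [18]. Take concentric cylinders $Q'\Subset Q''\subset Q_{s/2}$ about $z$. Since $|\Delta\widetilde\Psi|\le Cg$, on $Q'$ we have $|\nabla\widetilde\Psi|\le C_s+CI_1(g1_{Q''})$, where $I_1$ is the Riesz potential of order one.

Let $g^\sharp$ be the Hardy–Littlewood maximal function of $g1_{Q''}$. Splitting the potential at radius $t$ bounds it by $C_s(tg^\sharp+t^{\beta-1})$. Optimizing in $t$ gives

$$e\le C_s\big(1+(g^\sharp)^\gamma\big),\qquad\gamma=\frac{2-2\beta}{2-\beta}<1.$$

By the maximal theorem, $g\in L^a(Q'')$ with $a\ge1$ implies $e\in L^{a'}(Q')$ for every $a'<a/\gamma$. Finitely many repetitions reach any finite exponent up to $p$. If $p=\infty$, continue until $a>d+1$, when the Riesz potential is bounded. ∎

The failure of $\Psi$ to be homogeneous about $z$ is measured by

$$\delta(z,r)=\operatorname{avg}_{B_r(z)}\big(|(x-z)\cdot\nabla\Psi|^2+r^2k\big).$$

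**Lemma 4.** *For $z\in B_1$ we have $\int_0^{1/8}\delta(z,r)\,dr/r\le C$. Moreover, $\delta(z,r)\to0$ as $r\to0$.*

*Proof.* Translate $z$ to the origin. Insert $|\nabla R|$ times a cutoff into $\int e\eta^2\le C\int|\nabla\eta|^2$. By (13), this gives $\int_{B_r}e|\nabla R|^2\le Cr^{d-4+2\alpha}$. By (15) and the Cauchy–Schwarz inequality, the integral over $B_r$ of the right side of (12) is at most $Cr^{d-3+\alpha}$.

Test the divergence in (12) with the field $x|x|^{2-d}\chi(|x|)$. Here $\chi$ is supported in $(s/2,1/4)$, equals one on $(s,1/8)$, and satisfies $|\chi'(r)|\le C/r$. Summation over dyadic shells bounds the result independently of $s$.

After integration by parts, the terms containing $\chi'$ are bounded by (15). The remaining terms equal

$$2\int\chi\,|x|^{2-d}\big((d-2)|\partial_r\Psi|^2+k\big).$$

Let $s\to0$ and apply Fubini's theorem. The last assertion follows because $\delta(z,r)\le C\delta(z,r')$ for $r\le r'\le2r$. ∎

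Put $n=\min(d,6)$. In the next lemma, $x-z=(x',x'')$ is any orthogonal splitting into $\mathbb R^n\times\mathbb R^{d-n}$. The variable $x''$ is absent when $d\le6$.

**Lemma 5.** *There is $\kappa\in(0,\varepsilon_0]$ such that, if $z\in B_1$, $r\le\kappa$ and*

$$\delta(z,r)+r^2\operatorname{avg}_{B_r(z)}|\nabla''\Psi|^2\le\kappa,\tag{17}$$

*then $\theta(z,s)\le\varepsilon_0$ for some $s\in[\kappa r,r]$.*

*Proof.* Let $L$ be large. We write $o(1)$ for quantities that tend to zero, uniformly in the data, when first $\kappa\to0$ and then $L\to\infty$. Put $h=(n-2)^2/4$. The restriction $n\le6$ is used only through

$$h\le\tfrac45(n-1).\tag{18}$$

**Step 1: a Hardy weight.** Put $\ell=r/2$ and $t=\log(\ell/|x'|)$. Let $\chi(t)$ vanish outside $[0,3L]$, equal one on $[L,2L]$, and be affine on the two remaining intervals. Let $\zeta$ be a fixed cutoff in the unit ball of $\mathbb R^{d-n}$. Define

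$$\eta=c\,|x'|^{1-n/2}\chi(t)\,\zeta(x''/\ell),\qquad d\nu=\eta^2|x'|^{-2}dx,$$

with $c$ chosen so that $\nu$ is a probability measure. Direct differentiation shows that $|\nabla\eta|^2dx-h\,d\nu$ has total variation $O(1/L)$. In particular $\int\eta^2e\le C$.

The product $\nabla\eta\cdot\nabla\Psi$ involves only $x'\cdot\nabla'\Psi$ and $\nabla''\Psi$. So (13) and (17) give

$$\int\big(\eta|\nabla\eta\cdot\nabla\Psi|+\eta^2k+\eta^2m\big)+r^2\int k\,d\nu=o(1).\tag{19}$$

**Step 2: matrix averages.** Put

$$\Psi_0=\int\Psi\,d\nu,\qquad\bar R=\int R\,d\nu,\qquad\bar M=\int\eta^2M,$$

$$G=\int(\Psi-\Psi_0)^*(\Psi-\Psi_0)\,d\nu=\bar R-\Psi_0^*\Psi_0,\qquad X=L_{\bar R}^{-1}G\ge0.$$

By (17) and Poincaré's inequality in $(t,x'')$, the mean of $\Psi$ over the spheres in $x'$ differs from $\Psi_0$ by $o(1)$ in $L^2(\nu)$. The first nonzero eigenvalue of $S^{n-1}$ is $n-1$. Applying Poincaré's inequality on these spheres to $\Psi\xi$, for each $\xi\in\mathbb C^q$, gives

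$$\int\eta^2T\ge(n-1)G-o(1).$$

Now apply the order preserving map $L_{\bar R}^{-1}$, and use $\operatorname{osc}R=o(1)$. This gives the first inequality below. The second is (14) for $\eta$ times a constant:

$$(n-1)X-o(1)\le\bar M\le h+o(1).\tag{20}$$

By (18), we may assume $X\le9/10$.

**Step 3: the test function.** Put

$$A=\Psi_0(I-X)^{-1},\qquad a=\operatorname{tr}\big(\bar RX(I-X)^{-1}\big).$$

Since $\Psi_0^*\Psi_0=L_{\bar R}(I-X)$, every function $\varphi$ of $X$ satisfies

$$\operatorname{tr}\big(\Psi_0^*\Psi_0\,\varphi(X)\big)=\operatorname{tr}\big(\bar R(I-X)\varphi(X)\big).$$

Also $\operatorname{tr}G=\operatorname{tr}\bar RX$. Two exact identities follow:

$$\langle AX,A\rangle=a,\qquad\int|\Psi-A|^2d\nu=\operatorname{tr}\bar RX+\operatorname{tr}\big(\bar RX^2(I-X)^{-1}\big)=a.\tag{21}$$

Test (10) with $\eta^2A$. We have $|K^{1/2}A|^2\le C\int k\,d\nu$ and $\int\eta^2\le r^2$. Hence (19) gives

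$$\int\eta^2\langle\Psi M,A\rangle=o(1).$$

Now use $Y=\eta(\Psi-A)$ in (14). Since $\langle\Psi M,\Psi\rangle=e$, its left side equals

$$\int\eta^2e+\langle A\bar M,A\rangle+o(1).$$

By (19) and (21), its right side is at most $\int\eta^2e+ha+o(1)$. Together with (20) and (21), this yields

$$(n-1)a\le ha+o(1).$$

Thus $a=o(1)$ by (18), and $\int|\Psi-\Psi_0|^2d\nu=\operatorname{tr}G\le a=o(1)$.

**Step 4: choice of a ball.** Let $\Psi^\flat(x')$ be the mean of $\Psi$ over $|x''|<\ell$. By (17), the mean of $|\Psi-\Psi^\flat|^2$ over $\{|x'|<\ell,\ |x''|<\ell\}$ is at most $C\kappa$.

Let $\phi(t)$ be the mean of $|\Psi^\flat-\Psi_0|^2$ over the sphere $|x'|=\ell\exp(-t)$. It is bounded, and $L^{-1}\int_L^{2L}\phi=o(1)$. The mean over the corresponding ball is

$$n\int_t^\infty\exp\big(-n(t'-t)\big)\phi(t')\,dt'.$$

The average of this expression over $t\in[L,2L]$ is again $o(1)$. So for some $\rho=\ell\exp(-t)$ with $t\in[L,2L]$ we have $\operatorname{avg}_{B_\rho(z)}|\Psi-\Psi_0|^2=o(1)$.

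Since $|\widetilde\Psi-\Psi|^2\le y^2k$, the same holds for $\widetilde\Psi$ on $Q_\rho$. Lemma 2 gives $\theta(z,\rho/2)=o(1)$. Fix $L$ large and then $\kappa$ small. ∎

*Proof of Theorem 4.* Let $d\le6$ and $z\in B_1$. By Lemma 4, condition (17) holds for some $r\in[\kappa\exp(-C/\kappa),\kappa]$. Lemmas 5 and 3 bound $e$ in $L^p$ on a ball about $z$ of fixed radius. Finitely many such balls cover $B_1$.

Let $d\ge7$, and let $\Sigma$ be the set of points of $B_1$ that have no neighborhood on which $e\in L^p$. Fix a small $\lambda>0$, and let $\kappa'>0$ be chosen below. By Lemma 4, $\Sigma$ is the union of the sets

$$\Sigma_i=\{z\in\Sigma:\delta(z,r)\le\kappa'\text{ for all }r\le1/i\},\qquad i\ge8.$$

Take $z\in\Sigma_i$ and $r\le\min(\kappa,1/(2i))$. We claim that $\Sigma_i\cap B_r(z)$ lies within $\lambda r$ of a plane of dimension $d-7$.

Otherwise it contains points $z_1,\dots,z_{d-6}$, each at distance at least $\lambda r$ from the affine span of $z$ and the preceding ones. We have

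$$(z_j-z)\cdot\nabla\Psi=(x-z)\cdot\nabla\Psi-(x-z_j)\cdot\nabla\Psi.$$

Take the span of the vectors $z_j-z$ as the $x''$ space. The left side of (17) is then at most $C_\lambda\kappa'$. For $\kappa'=\kappa/C_\lambda$, Lemmas 5 and 3 contradict $z\in\Sigma$. This proves the claim.

Thus $\Sigma_i\cap B_r(z)$ is covered by $C_d\lambda^{7-d}$ balls of radius $\lambda r$ centered in $\Sigma_i$. Iteration gives

$$\dim\Sigma_i\le d-7+\frac{\log C_d}{\log(1/\lambda)}.$$

The same bound holds for $\Sigma$. Let $\lambda\to0$. ∎

### 3.4 Proofs of the Duality Theorems

*Proof of Theorems 1 and 2.* First let $R$ be smooth and bounded, and apply Proposition 1. By (6),

$$V=V_1-M,\qquad V_1=L_R^{-1}\big(\tfrac12\Delta R-\Psi^*W_1\Psi\big).$$

Fix $z$. Multiplying $\Psi$ by a constant changes neither $V$ nor $M$, so we may normalize $|R(z)|=1$. The constants that follow depend on $R$ only through $C_0$, the $W^{2,p}$ norm of the normalized $R$ on $B_3(z)$, and its lower bound there.

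Since $W_1\ge-(N-1)C_0$, we have $V_1\le C(1+|\Delta R|)$. Testing (4) with a cutoff gives $\int_{B_{5/2}(z)}e\le C$.

Under (A), $W_1\Psi$ is bounded on $B_2(z)$. Under (B), Hardy's inequality in $x$ bounds it in $L^2(B_2(z))$. Also $|\nabla R|\le Ce^{1/2}$. Hence (4)–(7) imply (10)–(12) on $B_2(z)$, with

$$m=C(1+|\Delta R|+|W_1\Psi|).$$

If $d\ge7$, Theorem 4 with $p=\infty$ proves Theorem 2. If $d\le6$, it gives

$$\|V\|_{L^p(B_1(z))}\le C.\tag{22}$$

Now let $R$ be as in Theorem 1, and put $R_j=R*\varrho_j$ with a standard mollifier. These densities are smooth, bounded and positive definite. Apply (b) to the map $x\mapsto\big(\varrho_j(y)^{1/2}R^{1/2}(x-y)\big)_y$. It shows that $R_j^{1/2}$ is bounded in $H^1$.

Thus each $R_j$ is admissible, and its potential $V_j$ satisfies (22) uniformly in $j$. Under (2) the bound is also uniform in $z$.

By Lemma 1 and (c), a subsequence of the states converges in trace norm. The corresponding $\Psi_j$ converge strongly in $L^2$ and weakly in $H^1$. A further subsequence of $V_j$ converges weakly in $L^p_{\rm loc}$, or weakly-star if $p=\infty$. Since $p\ge2$, both conditions of Definition 2 pass to the limit. ∎

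*Proof of Corollary 1.* Theorem 1 gives (1)⇒(2).

Assume (2). By (d) the ground state space is a finite dimensional subspace of $H^2$. Hence $\Psi\in H^2(\mathbb T^3;\mathcal X)\subset L^\infty\cap W^{1,4}$, and $R=\Psi^*\Psi\in H^2$. This is (1). Moreover $-V$ is a subgradient of $P$ at $R$, which gives (3).

Assume (3). By (a), $P$ has a subgradient $-V\in L^2$ at $R$. A minimizer for $P(R)$ exists by (c). All densities of finite energy lie in $L^2$, so this minimizer is a mixed ground state of $H(V)$. Adding a constant to $V$ gives (2). ∎

### 3.5 A Singular Dual Solution

*Proof of Theorem 3.* We first take $d=7$, with polar coordinates $x=r\omega$.

**Step 1: the angular form.** Octonion multiplication provides real antisymmetric $q\times q$ matrices $J_1,\dots,J_7$ with $J_iJ_j+J_jJ_i=-2\delta_{ij}I$. The matrix $O(\omega)=\sum\omega_iJ_i$ is orthogonal. On $S^6$ it satisfies

$$-\Delta O=6O,\qquad\nabla O^T\cdot\nabla O=6I.$$

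Hence $O^T\nabla O$ is divergence free. It is also antisymmetric. For $\varphi:S^6\to\mathbb C^q$,

$$\mathcal A(\varphi):=\int_{S^6}|\nabla(O\varphi)|^2-6|\varphi|^2=\int_{S^6}|\nabla\varphi|^2+2\operatorname{Re}\,\nabla\varphi^*\cdot(O^T\nabla O)\varphi.$$

This form is unchanged by adding a constant to $\varphi$, and $\mathcal A(\varphi)\ge-6\|\varphi\|^2$.

Fix an index $a$. Each cross term involves two different components of $\varphi$. By integration by parts we can arrange that the undifferentiated one is not $\varphi_a$. For $\varphi$ of mean zero it follows that

$$\mathcal A(\varphi)\ge\tfrac12\|\nabla\varphi\|^2-C_1\sum_{b\ne a}\|\varphi_b\|^2\ge3\|\varphi_a\|^2-C_1\sum_{b\ne a}\|\varphi_b\|^2.\tag{23}$$

**Step 2: radial profiles.** Let $f_0(r)=\min\{1,\exp(-6(r-1))\}$. As a radial function on $\mathbb R^7$, it is subharmonic away from $r=1$. If $\zeta(1)=0$, integration by parts and Hardy's inequality give

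$$\int f_0^2|\zeta'|^2r^6dr\ge\int|(f_0\zeta)'|^2r^6dr\ge\frac{25}4\int f_0^2|\zeta|^2r^4dr.$$

Smooth $f_0$ near $r=1$ to a positive function $f$, so slightly that the inequality between the outer terms holds for $f$ with constant $6.2$. Applying it to $\zeta-\zeta(1)$ gives, for all $\zeta\in C_c^\infty(0,\infty)$,

$$6\int f^2|\zeta|^2r^4\le0.99\int f^2|\zeta'|^2r^6+C|\zeta(1)|^2.$$

On $\mathcal I=[1,1+\tau]$ we have $\max_{\mathcal I}|\zeta|^2\le2\min_{\mathcal I}|\zeta|^2+C\tau\int f^2|\zeta'|^2r^6$. So for a sufficiently small $\tau$,

$$6\int f^2|\zeta|^2r^4+C_1\int_{\mathcal I}f^2|\zeta|^2r^4\le\int f^2|\zeta'|^2r^6+C_2\min_{\mathcal I}|\zeta|^2.\tag{24}$$

Choose disjoint intervals $\mathcal I_1,\dots,\mathcal I_q\subset\mathcal I$. Choose smooth functions $f_a\ge f$, equal to $f$ outside $\mathcal I_a$, with $3\int_{\mathcal I_a}f_a^2r^4\ge C_2$. By enlarging them we make $\int f_a^2r^6$ independent of $a$.

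**Step 3: the potential.** Let $o_a$ be the columns of $O$, and define

$$\xi_a=f_ao_a,\qquad V=-\frac6{r^2}I+\sum_a\frac{\Delta f_a}{f_a}\,o_ao_a^T.$$

The sum in $V$ is bounded. The $\xi_a$ are orthogonal $H^1$ functions of equal norm, and $(-\Delta+V)\xi_a=0$ in distributions.

To prove $-\Delta+V\ge0$, it suffices by Hardy's inequality to use test functions supported away from the origin. Write such a function as $O\varphi$ with $\varphi_a=f_a\zeta_a$. Its energy is

$$\sum_a\iint f_a^2|\partial_r\zeta_a|^2r^6\,dr\,d\omega+\int\mathcal A(\varphi(r,\cdot))\,r^4dr.$$

Removing the spherical means of the $\zeta_a$ does not increase this expression. Then use (23) for $r\in\mathcal I_a$, and $\mathcal A(\varphi)\ge-6\|\varphi\|^2$ for all other $r$. The result is nonnegative by (24), applied for each $a$ and $\omega$.

If $d>7$, multiply each $\xi_a$ by $g(x'')=\exp(-\sqrt{1+|x''|^2})$ and add the bounded function $\Delta g/g$ to $V$. These properties are preserved.

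Normalize the $\xi_a$, and let $\Gamma$ be the uniform mixture of all their $N$-fold Slater determinants. Its density is

$$R=\frac Nq\sum_a\xi_a\xi_a^*.$$

Near $x'=0$ and for large $|x'|$, this is a constant multiple of $f^2g^2I$, where $g=1$ if $d=7$. Hence $R$ is smooth, bounded, admissible and uniformly regular, and $V$ represents it.

**Step 4: uniqueness.** Suppose $V'$ represents $R$ through a state with map $\Psi'$. Let $\mathcal Q$ and $\mathcal Q'$ be the quadratic forms of $H(V)$ and $H(V')$. Let $\chi_j$ be symmetric cutoffs increasing to one, with $\|\nabla\chi_j\|_\infty\to0$.

Because $R$ is bounded, mollification shows that both forms are nonnegative on $\chi_j\Psi$ and $\chi_j\Psi'$. It also allows us to test the equations for $\Psi$ and $\Psi'$ with $\chi_j^2\Psi$ and $\chi_j^2\Psi'$. Thus $\mathcal Q(\chi_j\Psi)\to0$ and $\mathcal Q'(\chi_j\Psi')\to0$.

The two states have the same density. So if $\int|V'||R|<\infty$, then $(\mathcal Q'-\mathcal Q)(\chi_j\Psi)$ and $(\mathcal Q'-\mathcal Q)(\chi_j\Psi')$ have the same finite limit. If $N=1$, they are equal without that assumption. In either case

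$$\mathcal Q'(\chi_j\Psi)+\mathcal Q(\chi_j\Psi')\to0.$$

Both terms are nonnegative, so $\mathcal Q'(\chi_j\Psi)\to0$. The Cauchy–Schwarz inequality for $\mathcal Q'$ now gives $H(V')\Psi=0$.

Put $B=V'-V$. For every set of $N$ distinct indices we obtain

$$\sum_i\xi_{a_1}\wedge\dots\wedge B\xi_{a_i}\wedge\dots\wedge\xi_{a_N}=0.$$

This forces each $B\xi_{a_i}$ into the span of $\xi_{a_1},\dots,\xi_{a_N}$. Since $q>N$, varying the index set gives $B\xi_a=c_a\xi_a$ with constants $c_a$. Any $N$ of these constants sum to zero, so all of them vanish. The vectors $\xi_a(x)$ span $\mathbb C^q$ almost everywhere, and hence $B=0$. ∎

**Remark.** In the terms of [1], take $w$ bounded and $R$ admissible and uniformly regular with $p=\infty$. For $3\le d\le6$, criterion (a) holds for $P$ in the $L^1$ norm, and the dual problem can be posed over bounded functions. For $d\ge7$ this can fail for smooth data. The example uses $q\ge8$, and we do not determine the smallest $q$ for which singularities occur. Densities that lose rank, such as fully polarized ones, are not covered.
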